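# Justifying causal conclusions from constant residual variance: a cube-root law for hidden causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive noise methods accept a regression of $Y$ on $X$ as causal when its residual is independent of $X$. We bound the error of this conclusion when the true mechanism need not be additive, $Y$ may cause $X$, and hidden common causes may be present. The bound requires only that the residual variance be nearly constant.

Let a hidden cause act through any measurable mechanism with bounded second moments and a bounded effect on the regression function. Draw its distribution, independently of the mechanism, from a Dirichlet distribution or process of concentration $\alpha\ge1$. On the event that the residual variance is constant up to $\epsilon$, the causal error over the region of overlap has expectation $O(\alpha\epsilon^{1/3})$. The constant depends neither on smoothness nor on dimension. Under strict overlap, $k$ independent hidden causes and observed covariates cost a factor of order $\log^{k-1}(1/\epsilon)$. Both orders in $\epsilon$ are attained.

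For finitely many hidden states we give a prior-free version in terms of algorithmic information. For binary $X$ and one binary hidden cause with uniform prior, the smallest undetected causal error of a procedure that accepts true additive noise models has order $N^{-1/6}$ in the sample size $N$.

## 1 Additive noise models and hidden causes

A joint distribution does not reveal whether the regression of $Y$ on $X$ predicts the result of an intervention on $X$. Methods based on additive noise [5, 18] decide this question by inspecting the residual.

**Definition 1 (additive noise model).** A distribution $P(X,Y)$ admits an additive noise model from $X$ to $Y$ if $E:=Y-f(X)$ is independent of $X$ for some measurable $f$.

Most of the theory behind these methods assumes that nature is additive. Results on identifiability [5, 18] and consistency [10] compare additive models with one another, and the extensions to hidden variables in [6, 13, 15] retain the additive form. A user who does not know the true mechanism needs a different statement: a good fit should imply a correct causal conclusion, whatever produced the data.

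Janzing and Steudel [8] proved a statement of this kind for two variables without a confounder. If in truth $Y\to X$, then an additive noise model from $X$ to $Y$ forces $P(Y)$ and $P(X|Y)$ to share algorithmic information. They treat exact fits of smooth positive densities, and exact or approximate fits on $\mathbb Z_m$. Schultheiss and Bühlmann [20] use independence and conditional independence of residuals as proxies for a correct causal model in the presence of hidden variables. They point out that these proxies fail for Gaussian and some other exceptional distributions.

Such exceptions rule out a worst-case guarantee, as they do for methods based on faithfulness [19]. One can try to show that they are rare, as was done for faithfulness in [14, 1]. But a test establishes only an approximate fit, and the neighbourhood of a null set can be large [23]. What is needed is a quantitative bound that is uniform in the unknown mechanism. We know of no such bound in the presence of hidden causes.

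Our starting point is that a hidden cause divides the population into subpopulations. If these differ both in their distribution of $X$ and in their regression of $Y$ on $X$, then mixing them makes the residual variance depend on $X$. This dependence can cancel against differences between the variances within the subpopulations. We show that for two subpopulations it cancels for *at most three* mixing proportions, provided the regressions differ on the common support. No regularity beyond second moments is needed.

Cancellation does occur. Let $X,Z\in\{-1,1\}$, $P(x|z)=(2+xz)/4$ and $Y=Z+E$ with independent noise of finite variance. The residual variance is constant when $P(Z=1)$ equals $0$, $1/2$ or $1$. At $1/2$, the regression reports an effect of $X$ on $Y$ that does not exist.

The quantitative form of our observation is

$$
\mathbb E\big[\,B\cdot\mathbf 1\{H\le\epsilon\}\,\big]\;\le\;96\,\alpha\,(D\epsilon)^{1/3}. \tag{1}
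$$

Here $H$ measures the variation of the residual variance, $B$ is the causal error of the regression on the region of overlap, and $D$ bounds the effect of the hidden cause on the regression function. The expectation is over a Dirichlet prior of concentration $\alpha\ge1$ for the distribution of the hidden cause. The mechanism is fixed and may be chosen by an adversary who knows the prior. The distribution of the hidden cause is varied only in the proof. In contrast to methods that observe several environments [9, 16], the data come from one distribution.

Section 2 introduces the setting. Section 3 proves an inequality for four mixtures of two populations, and Section 4 derives (1) from it and shows that the exponent is optimal. Section 5 treats several hidden causes and covariates under strict overlap. Section 6 replaces the prior by algorithmic information. Sections 7 and 8 concern finite samples and continuously distributed hidden causes.

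## 2 Causal error and the independence of source and mechanism

All variables take values in standard Borel spaces. In particular, $X$ may be a vector of discrete and continuous variables. Fix a measurable map $\phi$ from the range of $Y$ into a separable real Hilbert space. The simplest choice is $\phi(y)=y$.

**Definition 2 (heteroscedasticity).** For a distribution $P$ of $(X,Y)$ with $\mathbb E\|\phi(Y)\|^2<\infty$, put

$$
m(x):=\mathbb E[\phi(Y)|X=x],\qquad v(x):=\mathbb E\big[\|\phi(Y)-m(x)\|^2\,\big|\,X=x\big],
$$

$$
H(P):=\mathbb E\,|v(X)-v(X')|,
$$

where $X'$ is an independent copy of $X$. We call $P$ homoscedastic if $H(P)=0$.

For $\phi(y)=y$, every additive noise model with finite second moments is homoscedastic. A second choice of $\phi$ needs no moments and yields conclusions about entire distributions. If $Y$ takes values in $\mathbb R^d$ or $\mathbb Z_m$, we call $\phi$ a *kernel feature map* if $\|\phi(y)\|=1$ and $\langle\phi(y),\phi(y')\rangle$ depends only on $y-y'$. For the Gaussian kernel, $m(x)$ determines $P(Y|X=x)$ [22]. The same holds for the map that sends $y\in\mathbb Z_m$ to the $y$th unit vector.

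The following lemma relates $H$ to the measure of fit used in [8].

**Lemma 1 (approximate additive noise).** *For a kernel feature map and every measurable $f$, the residual $E=Y-f(X)$ satisfies*

$$
H(P)\le4\sqrt{2\,I(X:E)},
$$

*where $I(X:E)$ is the Shannon mutual information in nats.*

Proof: Let $e(x):=\mathbb E[\phi(E)|X=x]$ and $\bar e:=\mathbb E\phi(E)$. Translation invariance gives $v(x)=1-\|m(x)\|^2=1-\|e(x)\|^2$. Moreover,

$$
\big|\|e(x)\|^2-\|\bar e\|^2\big|\le2\|e(x)-\bar e\|\le2\|P_{E|x}-P_E\|_1 .
$$

Hence $H(P)\le4\,\mathbb E\|P_{E|X}-P_E\|_1$. Pinsker's and Jensen's inequalities finish the proof. $\Box$

**Definition 3 (source and mechanism).** A *source* is a variable $Z$ with distribution $\mu$. A *mechanism* is a pair of Markov kernels $P(X|Z)$ and $P(Y|X,Z)$. Together they induce a distribution $P_\mu$ of $(X,Y)$, with regression function $m_\mu$ and heteroscedasticity $H(\mu)$. We write $m(x,z):=\mathbb E[\phi(Y)|x,z]$ and assume throughout that

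$$
\sup_z\mathbb E\big[\|\phi(Y)\|^2\,\big|\,Z=z\big]<\infty,\qquad D:=\sup_{x,z,z'}\|m(x,z)-m(x,z')\|<\infty .
$$

For a kernel feature map these assumptions always hold, with $D\le2$.

If $Z$ accounts for all confounding, the mean of $\phi(Y)$ under the intervention $do(X=x)$ is [17]

$$
m^{do}_\mu(x):=\int m(x,z)\,\mu(dz).
$$

This formula covers a hidden common cause, with or without an arrow $X\to Y$. It covers the reverse direction $Y\to X$ studied in [8], by taking $Z=Y$. If in addition there is a hidden common cause $U$, take $Z=(U,Y)$.

In a general acyclic structural causal model, let $Z$ list those exogenous variables that have both a directed path to $X$ and a directed path to $Y$ avoiding $X$. Given $Z$, the variable $X$ and the potential outcomes of $Y$ depend on disjoint sets of independent variables, so the formula applies again. All other noise terms belong to the mechanism and may have any distribution.

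Some overlap is indispensable. If $X$ is an exact copy of $Z$, then $Y=f(Z)+E$ looks additive for every $\mu$, although $X$ has no effect. We therefore measure the error at those values of $X$ that every state of $Z$ can produce.

**Definition 4 (causal error).** An *overlap measure* is a measure $\omega$ with $\omega\le P(X\in\cdot\,|z)$ for all $z$. For a fixed overlap measure, the causal error of the regression is

$$
B(\mu):=\int\|m_\mu(x)-m^{do}_\mu(x)\|\,\omega(dx).
$$

If $P(X\in\cdot\,|z)\ge\kappa P(X\in\cdot\,|z')$ for some $\kappa>0$ and all $z,z'$, we speak of *strict overlap*. In that case the largest overlap measure is at least $\kappa$ times the distribution of $X$. Nonzero overlap measures also exist without strict overlap, for instance when $X$ is a bounded function of $Z$ plus Gaussian noise.

The principle that makes an accidental fit implausible goes back to [11, 7].

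**Postulate 1 (independence of source and mechanism).** *The distribution of a source is not adjusted to the mechanism through which it acts.*

We formalize it in two ways. The first is to draw $\mu$ at random, independently of the mechanism. We write $\mu\sim\mathrm{Dir}(\alpha,\nu)$ for the Dirichlet process with concentration $\alpha$ and base probability measure $\nu$ [3]. If $Z$ has $L$ states, the choice $\alpha=L$ with uniform $\nu$ gives the uniform distribution on the simplex.

We use two standard facts [3, 21, 4]. The measure $\mu$ is almost surely discrete. If $\zeta$ is drawn from $\mu$, then the pair $(\mu,\zeta)$ can be represented as

$$
\mu=(1-S)\mu'+S\delta_\zeta, \tag{2}
$$

where $\zeta\sim\nu$, $\mu'\sim\mathrm{Dir}(\alpha,\nu)$ and $S\sim\mathrm{Beta}(1,\alpha)$ are independent. For $\alpha\ge1$, the density of $S$ is at most $\alpha$.

The second formalization is algorithmic. Let $K$ denote prefix Kolmogorov complexity [12], and let $M^*$ be a shortest program for the string $M$. The algorithmic mutual information between strings $M$ and $\theta$ is

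$$
I(M:\theta):=K(\theta)-K(\theta|M^*)\stackrel{+}{\geq}K(\theta)-K(\theta|M),
$$

where $\stackrel{+}{\geq}$ ignores an additive constant. The postulate then says that this quantity is small for descriptions of the mechanism and of $\mu$.

## 3 Heteroscedasticity induced by mixing

Let $P_0$ and $P_1$ be distributions of $(X,Y)$ under which $\phi(Y)$ has finite second moment. Put $P_s:=(1-s)P_0+sP_1$. Let $p_s$ be the density of $X$ under $P_s$ with respect to a common dominating measure $\lambda$, and let $m_s$ and $v_s$ be as in Definition 2. Define

$$
\begin{aligned}
a(x)&:=p_0(x)p_1(x)\big(m_1(x)-m_0(x)\big),\\
\Delta(x,x')&:=p_1(x)p_0(x')-p_0(x)p_1(x'),\\
g(s)&:=p_s(x)p_s(x')\big(v_s(x)-v_s(x')\big).
\end{aligned}
$$

Thus $a$ records the difference between the regressions, and $\Delta$ records the difference between the distributions of $X$. The function $g$ also depends on $(x,x')$, and $H(P_s)=\iint|g(s)|\,d\lambda\,d\lambda$.

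For distinct $s_1,\dots,s_4\in[0,1]$, the third divided difference is

$$
g[s_1,\dots,s_4]:=\sum_{j=1}^4\frac{g(s_j)}{\prod_{i\ne j}(s_j-s_i)} .
$$

It vanishes on quadratic polynomials. Below, a fraction with numerator $\|a(x)\|^2=0$ is read as zero.

**Lemma 2 (third divided difference).**

$$
g[s_1,\dots,s_4]=\Delta(x,x')\left(\frac{\|a(x)\|^2}{\prod_jp_{s_j}(x)}+\frac{\|a(x')\|^2}{\prod_jp_{s_j}(x')}\right). \tag{3}
$$

Proof: The law of total variance gives, at each $x$,

$$
p_sv_s=(1-s)p_0v_0+s\,p_1v_1+p_0p_1\|m_1-m_0\|^2\,\frac{s(1-s)}{p_s},
$$

where the last term is absent if $p_0p_1=0$. The first two terms, taken at $x$ and at $x'$, contribute a quadratic polynomial to $g$.

The last term at $x$ contributes a multiple of $R(s)/p_s(x)$, where $R(s):=s(1-s)p_s(x')$. Suppose that $\dot p:=p_1(x)-p_0(x)$ is nonzero, and let $s^*:=-p_0(x)/\dot p$ be the root of $s\mapsto p_s(x)$. Since $R$ has degree at most three, $R(s)/p_s(x)$ differs from $R(s^*)/p_s(x)$ by a quadratic polynomial. Substitution gives

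$$
R(s^*)=-\frac{p_0(x)p_1(x)\Delta(x,x')}{\dot p^{\,3}} .
$$

The third divided difference of $1/p_s(x)$ is $-\dot p^{\,3}/\prod_jp_{s_j}(x)$. Hence that of $R(s)/p_s(x)$ is

$$
\frac{p_0(x)p_1(x)\Delta(x,x')}{\prod_jp_{s_j}(x)} .
$$

By continuity this also holds for $\dot p=0$. Multiplying by $p_0p_1\|m_1-m_0\|^2$ yields the first summand of (3). The second follows by exchanging $x$ and $x'$, which changes the signs of both $g$ and $\Delta$. $\Box$

The variances $v_0$ and $v_1$ have disappeared from (3), and the two remaining terms have the same sign. No choice of the mechanism can make them cancel.

**Theorem 1 (four-point inequality).** *For distinct $s_1,\dots,s_4\in[0,1]$,*

$$
2\iint|\Delta(x,x')|\,\frac{\|a(x)\|^2}{\prod_jp_{s_j}(x)}\,d\lambda\,d\lambda\;\le\;\sum_{j=1}^4\frac{H(P_{s_j})}{\prod_{i\ne j}|s_i-s_j|}. \tag{4}
$$

*In particular, suppose that four of the mixtures are homoscedastic. Then $X$ has the same distribution under $P_0$ and $P_1$, or $m_0=m_1$ almost everywhere on $\{p_0p_1>0\}$.*

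Proof: Take absolute values in (3) and integrate. The two summands have equal integrals, which gives (4).

Suppose that the right side vanishes and that $a\ne0$ on a set of positive measure. Then some $x$ satisfies $p_0(x)p_1(x)>0$ and $\Delta(x,\cdot)=0$ almost everywhere. The probability densities $p_0$ and $p_1$ are therefore proportional, and hence equal. $\Box$

The example in Section 1 shows that three mixtures do not suffice.

We next bound the set of proportions for which the fit is approximately good. The passage from divided differences to sublevel sets is a classical device; see [2]. For $0<s<1$, put

$$
G(s):=\int|p_1-p_0|\,\frac{\|a\|^2}{p_s^4}\,d\lambda=\int|\partial_sp_s|\,\|\partial_sm_s\|^2\,d\lambda .
$$

This quantity is positive only if changing the proportion changes both the distribution of $X$ and the regression. It does not depend on $\lambda$. Choosing $\lambda$ with $p_0+p_1=1$ shows that it is finite.

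**Lemma 3 (proportions that conceal confounding).** *For $\eta>0$, the set*

$$
\{s\in(0,1):H(P_s)<\eta\,G(s)\}
$$

*is covered by five intervals of total length at most $8(16\eta)^{1/3}$.*

Proof: Put $d:=(16\eta)^{1/3}$. Suppose that the set contains four points $s_j\in[d,1-d]$ at mutual distances at least $d$. Let

$$
J:=\int|p_1-p_0|\,\frac{\|a\|^2}{\prod_jp_{s_j}}\,d\lambda<\infty .
$$

Since $p_{s_j}\ge d\,|p_1-p_0|$, we have for $i\ne j$

$$
\frac{p_{s_i}}{p_{s_j}}\le1+\frac{|s_i-s_j|}{d}\le\frac{2|s_i-s_j|}{d}.
$$

It follows that $G(s_j)\le8d^{-3}J\prod_{i\ne j}|s_i-s_j|$.

Also, $\int|\Delta(x,x')|\,\lambda(dx')\ge|p_1(x)-p_0(x)|$, so the left side of (4) is at least $2J$. We obtain

$$
2J<4\cdot8\,\eta\,d^{-3}J=2J,
$$

a contradiction. A maximal $d$-separated subset of the part of the set lying in $[d,1-d]$ thus has at most three points. The set is covered by three intervals of length $2d$ and two boundary intervals of length $d$. $\Box$

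## 4 The cube-root law

We first bound the causal error in terms of $G$. Let $\mu$ be discrete. For an atom $z$, let $r(\cdot,z)$ be the density of $P(X|z)$ with respect to the distribution of $X$ under $P_\mu$. Put

$$
b(\mu,z):=\int\|m(x,z)-m_\mu(x)\|\,|r(x,z)-1|\,\omega(dx).
$$

**Lemma 4 (contribution of one hidden state).** *We have*

$$
B(\mu)\le\sum_z\mu(z)\,b(\mu,z)\qquad\text{and}\qquad b(\mu,z)\le2D .
$$

*If $\mu=(1-s)\mu'+s\delta_z$ with $0<s<1$, then $b(\mu,z)^2\le2G(s)$, where $G$ refers to $P_0=P_{\mu'}$ and $P_1=P_{\delta_z}$.*

Proof: Bayes' rule gives $\sum_z\mu(z)r(x,z)\big(m(x,z)-m_\mu(x)\big)=0$. Therefore

$$
m^{do}_\mu(x)-m_\mu(x)=\sum_z\mu(z)\big(m(x,z)-m_\mu(x)\big)\big(1-r(x,z)\big),
$$

which proves the first inequality. The second holds because $\|m(x,z)-m_\mu(x)\|\le D$ and $\omega$ is at most the distribution of $X$.

For the last claim, note that

$$
m_1-m_s=(1-s)\frac{p_0(m_1-m_0)}{p_s},\qquad r-1=(1-s)\frac{p_1-p_0}{p_s},\qquad d\omega\le p_1\,d\lambda .
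$$

Hence, by the Cauchy–Schwarz inequality,

$$
b(\mu,z)\le\int|p_1-p_0|\,\frac{\|a\|}{p_s^2}\,d\lambda\le\sqrt{2G(s)} .\qquad\Box
$$

**Theorem 2 (cube-root law).** *Let $\mu\sim\mathrm{Dir}(\alpha,\nu)$ with $\alpha\ge1$ and arbitrary $\nu$. For every mechanism as in Definition 3, every overlap measure and every $\epsilon\ge0$,*

$$
\mathbb E\big[B(\mu)\,\mathbf 1\{H(\mu)\le\epsilon\}\big]\le96\,\alpha\,(D\epsilon)^{1/3}.
$$

Proof: By monotonicity we may assume $\epsilon>0$. Draw $\zeta$ from $\mu$. By Lemma 4, the left side is at most

$$
\mathbb E\big[b(\mu,\zeta)\,\mathbf 1\{H(\mu)\le\epsilon\}\big]=\int_0^{2D}\Pr\big(b(\mu,\zeta)>\beta,\ H(\mu)\le\epsilon\big)\,d\beta .
$$

Use the representation (2) and condition on $(\mu',\zeta)$. Then $P_\mu$ is the point $P_S$ of a fixed segment. On the event inside the integral, Lemma 4 gives $G(S)>\beta^2/2$, and therefore

$$
H(P_S)<\frac{2\epsilon}{\beta^2}\,G(S).
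$$

The density of $S$ is at most $\alpha$. By Lemma 3, the event has probability at most $8\alpha(32\epsilon/\beta^2)^{1/3}$. Integration over $\beta$ yields $24\alpha(64D\epsilon)^{1/3}$. $\Box$

In particular, the probability that $H\le\epsilon$ while $B\ge\beta$ is at most $96\alpha(D\epsilon)^{1/3}/\beta$. If another prior has density at most $c$ with respect to $\mathrm{Dir}(\alpha,\nu)$, the bounds hold for it with an additional factor $c$.

Combining Theorem 2 with Lemma 1 and $D\le2$ gives the statement for additive noise.

**Corollary 1 (approximate additive noise models).** *In Theorem 2, let $\phi$ be a kernel feature map. On the event that $I\big(X:Y-f(X)\big)\le\iota$ for some measurable $f$, the causal error has expectation at most $216\,\alpha\,\iota^{1/6}$.*

Full independence of the residual is a much stronger property than homoscedasticity, so one might expect it to improve the exponent. The following mechanism shows that it does not.

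Let $\ell(y):=1/(4\cosh^2(y/2))$ be the logistic density. It satisfies $|\ell'|\le\ell$, so $\ell_u:=\ell-u\ell'$ is a probability density for $|u|\le3/4$. Its mean is $u$, and its second moment does not depend on $u$. For $X,Z\in\{-1,1\}$, define

$$
P(x|z):=\frac{2+xz}{4},\qquad p(y|x,z):=\ell_{(2xz-1)/4}(y),\qquad\mu_\tau(z):=\frac{1+\tau z}{2}. \tag{5}
$$

Take $\omega(x):=1/4$ for both values of $x$.

**Lemma 5 (a fit of third order).** *Let $\phi$ be the identity or the feature map of a Gaussian kernel. For the mechanism (5), as $\tau\to0$,*

$$
H(\mu_\tau)=O(|\tau|^3),\qquad B(\mu_\tau)\to b_0>0 .
$$

*Moreover, there are additive noise models $\tilde P_\tau$, with the same distribution of $X$ as $P_{\mu_\tau}$, whose relative entropy satisfies $\mathrm{KL}(P_{\mu_\tau}\|\tilde P_\tau)=O(\tau^6)$.*

Proof: We have $\mathbb E[xZ|X=x]=(1+2\tau x)/(2+\tau x)$, and $\ell_u$ is affine in $u$. Thus $Y$ given $X=x$ has density $\ell_{u(x)}$, where

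$$
u(x)=\frac{3\tau x}{4(2+\tau x)} .
$$

Under $do(X=x)$ the index is instead $(2\tau x-1)/4$. Hence $B(\mu_\tau)$ tends to $b_0:=\frac18\|\int\phi\,\ell'\,dy\|$, which is positive for both choices of $\phi$.

Observe that $u(1)^2-u(-1)^2=O(|\tau|^3)$. For $\phi(y)=y$, the variance $v(x)$ equals a constant minus $u(x)^2$, so $H(\mu_\tau)=O(|\tau|^3)$.

Every derivative of $\ell$ is bounded by a multiple of $\ell$, and $\ell(y+u)\le e^{|u|}\ell(y)$. Taylor's formula therefore gives, uniformly in $y$,

$$
\ell_u(y+u)=\ell(y)-\tfrac12u^2\ell''(y)+O\big(|u|^3\ell(y)\big).
$$

Consequently the two conditional densities of $E=Y-u(X)$ differ by $O(|\tau|^3\ell)$. Both are bounded below by a positive multiple of $\ell$.

Define $\tilde P_\tau$ by using the first of these densities for both values of $X$. The $\chi^2$ divergence of $P_{\mu_\tau}$ from $\tilde P_\tau$ is $O(\tau^6)$, and it bounds the relative entropy. The relative entropy in turn bounds $I(X:E)$. Lemma 1 now gives $H(\mu_\tau)=O(|\tau|^3)$ for the Gaussian kernel. $\Box$

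For $\alpha=2$ and uniform $\nu$, the parameter $\tau$ is uniform on $[-1,1]$. With probability of order $\epsilon^{1/3}$, we then have $H\le\epsilon$ and $B\ge b_0/2$. The exponents in Theorem 2 and Corollary 1 are therefore optimal.

For large $\alpha$, the density of $\tau$ at zero has order $\sqrt\alpha$. The constant in Theorem 2 must thus grow at least at this rate.

## 5 Several hidden causes and observed covariates

In a causal model with several exogenous variables, the distribution of $Z=(Z_1,\dots,Z_k)$ is a product. A Dirichlet prior on the joint distribution does not describe this case, so we treat it separately.

We also admit covariates. Write $X=(T,W)$, where $T$ is the treatment and $W$ may be absent. The residual variance may now depend on $W$, and we put

$$
H_W(\mu):=\mathbb E\,|v(T,W)-v(T',W)|,
$$

where $T$ and $T'$ are conditionally independent and identically distributed given $W$. For $x=(t,w)$, put

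$$
m^{do}_\mu(x):=\int m(x,z)\,\mu(dz|w),\qquad B_W(\mu):=\mathbb E\,\|m_\mu(X)-m^{do}_\mu(X)\| .
$$

If $(W,Z)$ satisfies the back-door criterion for $T$, then $m^{do}_\mu(t,w)$ is the mean of $\phi(Y)$ under $do(T=t)$ in the stratum $W=w$.

**Theorem 3 (cube-root law for $k$ sources).** *Let $\mu=\mu_1\otimes\dots\otimes\mu_k$ with independent $\mu_i\sim\mathrm{Dir}(\alpha_i,\nu_i)$ and $1\le\alpha_i\le\alpha$. Suppose that the mechanism satisfies Definition 3 and has strict overlap for $X=(T,W)$ with constant $\kappa$. Then, for $\epsilon>0$,*

$$
\mathbb E\big[B_W(\mu)\,\mathbf 1\{H_W(\mu)\le\epsilon\}\big]\le C\,(D\epsilon)^{1/3}\log^{k-1}\!\big(e+D^2/\epsilon\big),
$$

*where $C$ depends only on $k$, $\alpha$ and $\kappa$. For every $k$, the order in $\epsilon$ is attained.*

Proof: We write $\lesssim$ for an inequality up to a factor depending only on $k,\alpha,\kappa$. Let $\lambda:=P(X\in\cdot\,|z^\circ)$ for some fixed $z^\circ$. Any mixture $P$ of the distributions $P(X,Y|z)$ has densities $p(x)$ for $X$ and $\bar p(w)$ for $W$, with respect to $\lambda$ and its marginal. Both lie in $[\kappa,1/\kappa]$.

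Let $\Lambda$ be the distribution of $\big((T,W),(T',W)\big)$ when $X\sim\lambda$. The corresponding distribution under $P$ has density $p(x)p(x')/\bar p(w)$ with respect to $\Lambda$. Hence

$$
h(P):=\int p(x)p(x')\,|v(x)-v(x')|\,d\Lambda\le H_W(P)/\kappa .
$$

*Step 1: one segment.* For two such mixtures $P_0$ and $P_1$, put

$$
\Gamma:=\int|\Delta(x,x')|\,\|a(x)\|^2\,d\Lambda .
$$

Let $s_1,\dots,s_4\in(0,1)$ have mutual distances at least $d$. Integrating the absolute value of (3) against $\Lambda$ gives $\Gamma\lesssim d^{-3}\max_jh(P_{s_j})$.

Newton's interpolation formula gives

$$
|g(1)|\le d^{-2}\sum_{j\le3}|g(s_j)|+\big|g[s_1,s_2,s_3,1]\big| .
$$

By (3), the integral of the last term is $\lesssim\Gamma$. Therefore

$$
\Gamma+h(P_1)\lesssim d^{-3}\max_jh(P_{s_j}).
$$

The covering argument of Lemma 3 now shows that, for $u>0$, the set

$$
\big\{s\in(0,1):h(P_s)<u^3\big(\Gamma+h(P_1)\big)\big\} \tag{6}
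$$

has Lebesgue measure $\lesssim u$.

*Step 2: fixing the sources one at a time.* Represent each $\mu_i$ by $(S_i,\mu_i',\zeta_i)$ as in (2), independently over $i$. Let $P^{(j)}$ be the distribution of $(X,Y)$ when $Z_1,\dots,Z_j$ are fixed at $\zeta_1,\dots,\zeta_j$ and the other sources have distributions $\mu_{j+1},\dots,\mu_k$. Thus $P^{(0)}=P_\mu$.

The distribution $P^{(j-1)}$ is the point with parameter $S_j$ on a segment whose endpoint $P_1$ is $P^{(j)}$. Let $\Gamma_j$ be the value of $\Gamma$ for this segment. Both endpoints are measurable with respect to the $\sigma$-field $\mathcal F_j$ generated by all $\zeta_i$, all $\mu_i'$, and $S_{j+1},\dots,S_k$. These $\sigma$-fields decrease with $j$, and $S_j$ is independent of $\mathcal F_j$. Define

$$
\xi_j:=\min\left\{1,\ \left(\frac{h(P^{(j-1)})}{\Gamma_j+h(P^{(j)})}\right)^{1/3}\right\},
$$

with $\xi_j:=1$ if the denominator vanishes. Then $\xi_j$ is $\mathcal F_{j-1}$-measurable, and for every $i$

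$$
h(P_\mu)\ge(\xi_1\cdots\xi_i)^3\,\Gamma_i .
$$

By (6), $\Pr(\xi_j<u\,|\,\mathcal F_j)\lesssim u$. For $0<\gamma<1$, this implies $\mathbb E[\xi_j^{-\gamma}|\mathcal F_j]\lesssim(1-\gamma)^{-1}$. It also implies

$$
\Pr(\xi_1\cdots\xi_i\le u\,|\,\mathcal F_1)\lesssim\min\Big\{1,\frac{u}{\xi_2\cdots\xi_i}\Big\}\le\Big(\frac{u}{\xi_2\cdots\xi_i}\Big)^{\gamma}.
$$

Conditioning successively on $\mathcal F_2,\dots,\mathcal F_i$ gives

$$
\Pr(\xi_1\cdots\xi_i\le u\,|\,\mathcal F_i)\lesssim u^\gamma(1-\gamma)^{-(i-1)} .
$$

For $u<1$, choose $1-\gamma=1/(2+\log(1/u))$. The bound becomes $\lesssim u\log^{k-1}(e+1/u)$, which is trivially valid for $u\ge1$ as well. Thus, where $\Gamma_i>0$,

$$
\Pr\big(H_W(\mu)\le\epsilon\,\big|\,\mathcal F_i\big)\lesssim(\epsilon/\Gamma_i)^{1/3}\log^{k-1}(e+\Gamma_i/\epsilon). \tag{7}
$$

*Step 3: the causal error.* Let $m(x,z_{\le i})$ be the regression given $X$ and the first $i$ sources, and put

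$$
A_i(x):=\sum_{z_{\le i}}\mu(z_{\le i}|w)\,m(x,z_{\le i}).
$$

Then $A_0=m_\mu$ and $A_k=m^{do}_\mu$. Let $\rho:=p(t|w,z_{\le i})/p(t|w,z_{<i})$. Bayes' rule gives $\mu(z_i|w,z_{<i})\,\rho=\mu(z_i|x,z_{<i})$. As in Lemma 4, it follows that

$$
A_i(x)-A_{i-1}(x)=\sum_{z_{\le i}}\mu(z_{\le i}|w)\big(m(x,z_{\le i})-m(x,z_{<i})\big)(1-\rho).
$$

Here $\mu(z_{\le i}|w)\le\kappa^{-2}\mu(z_{\le i})$. For $z_{\le i}=\zeta_{\le i}$, the last two factors refer to the $i$th segment at $s=S_i$. They satisfy

$$
\|m_1-m_s\|\lesssim\|a\|,\qquad|\rho-1|\lesssim|p_1\bar p_0-p_0\bar p_1|\le\int|\Delta(x,x')|\,\Lambda(dx'|x).
$$

Since $|\Delta|\lesssim1$, the Cauchy–Schwarz inequality bounds the $\lambda$-integral of their product by a constant times $\sqrt{\Gamma_i}$. Given $\mu$, the vector $\zeta$ has distribution $\mu$. Hence

$$
B_W(\mu)\lesssim\sum_i\mathbb E\big[\sqrt{\Gamma_i}\,\big|\,\mu\big].
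$$

Together with (7), this bounds the expectation in the theorem by a constant times

$$
\sum_i\mathbb E\big[\epsilon^{1/3}\,\Gamma_i^{1/6}\log^{k-1}(e+\Gamma_i/\epsilon)\big].
$$

The upper bound follows from $\Gamma_i\lesssim D^2$.

*Step 4: sharpness.* Let $W$ be absent. Let $Z_i\in\{-1,1\}$ have independent means $\tau_i$, each uniform on $[-1,1]$. Feed the product $Z_1\cdots Z_k$ into the mechanism (5), which has strict overlap with $\kappa=1/3$. The product has mean $\tau=\tau_1\cdots\tau_k$, and for $0<u<1$

$$
\Pr(|\tau|\le u)\ge\frac{u\log^{k-1}(1/u)}{(k-1)!}.
$$

Apply Lemma 5 with $u$ a small multiple of $\epsilon^{1/3}$. $\Box$

For a binary treatment, $H_W$ compares the outcome variances of the treated and untreated units within each stratum. Under the assumptions of the theorem, equality of these variances almost surely implies that adjustment for $W$ gives the correct causal effect.

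## 6 Algorithmic dependencies induced by a spurious fit

We now dispense with the prior, following the approach of [8]. Let $Z$ have $L\ge2$ states. Describe its distribution by integer weights

$$
\theta\in\{2^n,\dots,2^{n+1}-1\}^L,\qquad\mu(z)=\theta_z\Big/\sum_{z'}\theta_{z'} .
$$

We identify $\theta$ with a string of $Ln$ bits and call $\mathrm{def}(\theta):=Ln-K(\theta)$ its randomness deficiency. Most $\theta$ have small deficiency.

We say that a string $M$ *describes the mechanism* if a fixed program computes $H(\mu)$ and $B(\mu)$ to any precision from $M$ and $\theta$. For finite variables, $M$ may be a list of rational tables for the two kernels, $\phi$ and $\omega$.

**Theorem 4 (information shared by source and mechanism).** *If $M$ describes the mechanism and $B(\mu)>0$, then*

$$
I(M:\theta)\ge\min\Big\{n,\ \frac13\log_2\frac{B(\mu)^2}{H(\mu)}\Big\}-\mathrm{def}(\theta)-O\big(\log(Ln)\big).
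$$

*The implied constant does not depend on the mechanism. The factor $1/3$ cannot be increased.*

Proof: For an integer $0\le l\le n$, let $\mathcal A$ be the set of weight vectors with $H(\mu)<2^{-3l}B(\mu)^2$. It can be enumerated from $M,L,n,l$.

For $\theta\in\mathcal A$, Lemma 4 provides a state $z$ with $b(\mu,z)\ge B(\mu)$. On the segment from $\mu(\cdot\,|Z\ne z)$ to $\delta_z$, the parameter $s=\mu(z)$ therefore satisfies

$$
H(P_s)<2\cdot2^{-3l}\,G(s).
$$

Fix $z$ and all weights other than $\theta_z$. This fixes the segment. If the other weights sum to $\sigma$, consecutive values of $s=\theta_z/(\theta_z+\sigma)$ differ by

$$
\frac{\sigma}{(\theta_z+\sigma)(\theta_z+\sigma+1)}\ge\frac{2^{-n}}{8L}.
$$

By Lemma 3, the admissible values of $s$ lie in five intervals of total length at most $26\cdot2^{-l}$. There are thus at most $213\,L\,2^{n-l}$ admissible values of $\theta_z$. Summing over $z$ and the other weights gives

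$$
|\mathcal A|\le213\,L^2\,2^{Ln-l}.
$$

Describing $\theta$ by its position in the enumeration shows that $K(\theta|M)\le Ln-l+O(\log(Ln))$. Take the largest admissible $l$. If none is admissible, the claim follows from $K(\theta|M)\le Ln+O(\log(Ln))$.

For sharpness, use the mechanism (5) with $\phi(y)=y$. It has a description of constant length, so $I(M:\theta)=O(1)$. For $1\le l\le n$, at least $2^{2n-l}$ weight vectors satisfy $|\theta_1-\theta_2|\le2^{n-l}$, so one of them has $\mathrm{def}(\theta)\le l$. For large $l$, Lemma 5 shows that this vector satisfies $\frac13\log_2(B^2/H)\ge l-O(1)$. With a factor $c>1/3$, the inequality would fail for $n=\lceil3cl\rceil$ and $l\to\infty$. $\Box$

For a source with typical weights, the theorem leaves two possibilities. Either $B^2$ is at most of order $\max\{H,\,2^{-3n}B^2\}$, up to factors polynomial in $L$ and $n$, or source and mechanism share more than logarithmically many bits. In particular, an exact fit with $B>0$ forces them to share almost $n$ bits.

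In their setting of reverse causation on $\mathbb Z_m$, Janzing and Steudel [8] obtain a larger amount, nearly the whole complexity of $P(Y)$. Theorem 4 accounts for the digits of one weight. In exchange it allows hidden confounding and assumes only nearly constant variance.

## 7 Applying the results to finite samples

Let $X$ take $q$ values, and consider a single source as in Theorem 2. A *procedure* receives $N$ independent samples from $P_\mu$. It either abstains or returns a function $\hat m$. Its loss is zero if it abstains, and otherwise

$$
\|\hat m-m^{do}_\mu\|_\omega:=\sum_x\omega(x)\,\|\hat m(x)-m^{do}_\mu(x)\| .
$$

Let $R_N$ be the expected loss, averaged over the sample and over $\mu\sim\mathrm{Dir}(\alpha,\nu)$, and maximized over mechanisms and overlap measures. Thus $R_N$ is the causal error that goes undetected. To exclude the procedure that always abstains, we require an answer on true additive noise models.

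**Theorem 5 (optimal rate of undetected error).** *Let $Y$ be real, and let $\phi$ be the feature map of a Gaussian kernel.*

*(a) There is a procedure that answers with probability at least $9/10$ on every additive noise model and satisfies $R_N\le C\alpha(q/N)^{1/6}$ for all $\alpha\ge1$ and all $\nu$. Here $C$ is an absolute constant.*

*(b) Let $q=2$, and let $Z$ be binary with uniform prior. Every procedure that answers with probability at least $1/2$ on every additive noise model satisfies $R_N\ge cN^{-1/6}$, where $c>0$ depends only on the kernel.*

Proof: (a) Let $p(x)$ be the probability of $x$, and put

$$
F(x):=\mathbb E[\phi(Y)\mathbf 1\{X=x\}],\qquad V(x):=p(x)v(x)=p(x)-\frac{\|F(x)\|^2}{p(x)} .
$$

Then $H=\sum_{x,x'}|p(x')V(x)-p(x)V(x')|$. Let hats denote the empirical versions, with $\hat m:=\hat F/\hat p$ and $0/0:=0$.

Both $\hat p(x)$ and $\hat F(x)$ have mean absolute error at most $\sqrt{p(x)/N}$, and the sum of this quantity over $x$ is at most $\sqrt{q/N}$. On the convex cone $\|F\|\le p$, differentiation of $p-\|F\|^2/p$ shows that

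$$
|\hat V-V|\le2|\hat p-p|+2\|\hat F-F\| .
$$

Since $\sum_xV(x)\le1$, we obtain

$$
\mathbb E|\hat H-H|\le2\sum_x\mathbb E\big(|\hat V-V|+|\hat p-p|\big)\le10\sqrt{q/N}=:\epsilon_N .
$$

Also, $p\,\|\hat m-m_\mu\|\le|\hat p-p|+\|\hat F-F\|$, so $\mathbb E\|\hat m-m_\mu\|_\omega\le2\sqrt{q/N}$.

Return $\hat m$ if $\hat H\le10\epsilon_N$. On an additive noise model we have $H=0$, and Markov's inequality gives an answer with probability at least $9/10$. In general, the same inequality gives

$$
\Pr(\text{answer}\,|\,\mu)\le\min\Big\{1,\frac{20\epsilon_N}{H(\mu)}\Big\}=\int_0^1\mathbf 1\Big\{H(\mu)\le\frac{20\epsilon_N}{u}\Big\}\,du .
$$

Theorem 2 with $D\le2$ now yields

$$
R_N\le2\sqrt{q/N}+96\,\alpha\,(40\epsilon_N)^{1/3}\int_0^1u^{-1/3}\,du .
$$

This proves the claim for $q\le N$. For $q>N$ it holds because the loss is at most $2$.

(b) We use the notation of Lemma 5 and may assume $R_N\le b_0/32$. The distribution $\tilde P_\tau$ is produced by a mechanism that ignores $Z$. For this mechanism, $\omega\equiv1/4$ is an overlap measure and the regression $\tilde m_\tau$ is causal.

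Consider the event that the procedure answers and $\|\hat m-\tilde m_\tau\|_\omega\le b_0/4$. By Markov's inequality, its probability under $\tilde P_\tau^{\otimes N}$ is at least $1/2-1/8$.

Let $|\tau|\le c_1N^{-1/6}$ for a sufficiently small constant $c_1$. By Lemma 5 and Pinsker's inequality, the total variation distance between $\tilde P_\tau^{\otimes N}$ and $P_{\mu_\tau}^{\otimes N}$ is at most $1/8$. The event therefore has probability at least $1/4$ under the latter distribution.

For small $c_1$, Lemma 5 also gives $\|\tilde m_\tau-m^{do}_{\mu_\tau}\|_\omega\ge b_0/2$. On the event, the loss for the mechanism (5) is thus at least $b_0/4$. Averaging over $\tau$ gives $R_N\ge c_1b_0N^{-1/6}/16$. $\Box$

Finiteness of $X$ enters part (a) only through the estimation of $H$ and $m_\mu$. Whenever $H$ can be estimated with mean absolute error at most $\epsilon_N$, uniformly in $\mu$, the same argument bounds the undetected part of $B$ by a constant times $\alpha(D\epsilon_N)^{1/3}$.

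## 8 Hidden causes with continuous distributions

A Dirichlet process produces discrete distributions for $Z$. For priors that produce densities, no bound can be uniform in the mechanism. To see this, let $Z\in[0,1)$ and feed the $j$th binary digit of $Z$ into the mechanism (5). Under any density, this digit becomes fair as $j\to\infty$. Hence $H\to0$ while $B\to b_0$.

For each fixed mechanism, however, the conclusion for exact fits survives. Call a prior for $\mu$ on $[0,1)$ *regular* if the following holds for every $j$: the vector of masses of the $2^j$ dyadic cells has a Lebesgue density on the simplex, and it is independent of the conditional distributions within the cells. Pólya tree priors with positive parameters are regular, and for suitable parameters they produce densities almost surely [4].

**Theorem 6 (continuous sources).** *Let $\mu$ be drawn from a regular prior. Let the mechanism satisfy Definition 3, and suppose that $P(X|z)$ has a jointly measurable, strictly positive density $p(x|z)$ with respect to a $\sigma$-finite measure. Then, almost surely, $H(\mu)=0$ implies $m_\mu(x)=m^{do}_\mu(x)$ for almost every $x$.*

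Proof: Fix $j$ and condition on the distributions within the dyadic cells $C$ of level $j$. The cell containing $Z$ is then a source with $2^j$ states and a fixed mechanism. Its regression functions are

$$
m(x,C)=\frac{\int_Cm(x,z)\,p(x|z)\,\mu(dz)}{\int_Cp(x|z)\,\mu(dz)} .
$$

The strictly positive density $\min_Cp(x|C)$ defines an overlap measure. Apply Theorem 2 with $\epsilon=0$ and the uniform prior on the simplex. Outside a Lebesgue null set of cell masses, $H(\mu)=0$ implies

$$
m_\mu(x)=\sum_C\mu(C)\,m(x,C)\quad\text{for almost every }x. \tag{8}
$$

By regularity, this implication holds almost surely, for all $j$ simultaneously.

Let $C_j(z)$ be the cell of level $j$ containing $z$. For almost every $x$, the function $p(x|\cdot)$ is $\mu$-integrable, and $m(x,\cdot)$ is bounded because $D<\infty$. Martingale convergence, applied to the numerator and the denominator, gives $m(x,C_j(z))\to m(x,z)$ for $\mu$-almost every $z$. By bounded convergence, the right side of (8) tends to $m^{do}_\mu(x)$. $\Box$

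## 9 Conclusions

We have bounded the causal error that can hide behind a well-fitting additive noise model, without assuming that the true mechanism is additive or that confounders are absent. Nearly constant residual variance already suffices. Along a mixture of two populations, the third divided difference of the weighted variance contrast has a fixed sign. Its size is determined by how much the distribution of $X$ and the regression change together.

Under Dirichlet priors, this identity gives the order $\epsilon^{1/3}$ for one hidden cause. Under strict overlap it gives $\epsilon^{1/3}\log^{k-1}(1/\epsilon)$ for $k$ hidden causes. Neither order can be improved. The same identity yields the algorithmic bound and the rate $N^{-1/6}$ for finite $X$.

The guarantee requires overlap and a source distribution that is not adjusted to the mechanism. A linear Gaussian confounder remains an exception, and heteroscedasticity does not in turn imply confounding. The constants are too large for direct numerical use, and we have located the optimal dependence on $\alpha$ only between $\sqrt\alpha$ and $\alpha$. Whether comparable uniform bounds hold for location-scale or post-nonlinear models is not settled here.
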